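# Semidefinite Relaxations Implying the Extended Subtour Elimination Constraints of the Quadratic TSP Have Minimum Size $2^{n^{1/3+o(1)}}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer lifted the subtour elimination constraints to facets of the asymmetric quadratic traveling salesman polytope and showed that finding a maximally violated one is NP-complete. This leaves open whether a stronger relaxation of small size implies them all. We prove that the smallest such semidefinite relaxation on $n$ nodes has size $2^{n^{1/3+o(1)}}$. The lower bound needs no complexity or symmetry assumption, and it remains true if the right-hand side 1 is replaced by any fixed $\delta\in(0,1]$. More generally, if only node sets of size at most $(\frac12-\varepsilon)n$ are considered, the logarithm of the minimum size equals $\min\{\varepsilon^{-1/2},n^{1/3}\}$ up to factors polylogarithmic in $n$. The lower bound rests on a lemma that turns averages of positive semidefinite matrices into approximate squares of low degree. The upper bound combines a deterministic protocol with Chebyshev polynomials.

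**Keywords:** quadratic traveling salesman problem, extended formulations, semidefinite programming, sums of squares

**MSC 2020:** 90C57, 90C22, 90C27

## 1 Introduction

In the Asymmetric Quadratic Traveling Salesman Problem (AQTSP), introduced by Jäger and Molitor [13], a cost is paid for any three consecutive nodes of a tour. Fischer [9] studied its polytope and, building on joint work with Helmberg [10], gave a general method for strengthening inequalities of the ordinary problem. Its main product is the class of *extended subtour elimination constraints*. For a node set $S$ with $2\le|S|<n/2$, the constraint says that a tour must at some point leave $S$ and stay outside for two consecutive nodes. These inequalities define facets for $n\ge7$ [9, Theorem 3.19], and finding a maximally violated one is NP-complete [9, Theorem 3.20].

Hardness of separation does not prevent a class from being implied by a small relaxation. The clique inequalities of the stable set polytope, for example, are hard to separate but hold on Lovász's theta body. We determine how much can be gained in this way for the extended subtour elimination constraints.

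Exponential lower bounds for linear descriptions of traveling salesman polytopes are due to Fiorini et al. [8] and Rothvoss [19]. Lee, Raghavendra and Steurer [16] proved superpolynomial bounds for semidefinite descriptions. Exponential semidefinite bounds were obtained recently for the matching polytope [18] and for constraint satisfaction and further problems [5, 15]. These results rule out small descriptions of the whole polytope, but they rest on other inequalities. Individual classes of facets have been studied for linear descriptions by Avis and Tiwary [2] and by Aurora and Tiwary [1]. We know of no earlier bounds on the semidefinite size for the class considered here.

We show that the minimum size lies between $\exp(\Omega(n^{1/3}/\log^2n))$ and $\exp(O(n^{1/3}\log^2n))$. The difficulty comes from sets containing almost half of the nodes: for $|S|\le0.49n$, quasi-polynomial size suffices. Section 2 states the full trade-off.

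The lower bound (Section 3) follows the plan of [16], which converts a small factorization of a slack matrix into a sum of squares of low degree. The idea of averaging over configurations that leave the slack unchanged is taken from [18]; see the account in [5, Remark 4.5]. In our setting each independent bit of averaging uses up part of the difference $n-2|S|$. We therefore need an averaging lemma in which only $k$ random bits control about $k^2$ coordinates, and we prove it from scratch. The upper bound (Section 4) uses the connections of factorizations with protocols [6] and with squares of polynomials [14].

## 2 The model and the size of its semidefinite relaxations

Let $V=\{1,\dots,n\}$, $n\ge8$. The incidence vector $(x^C,y^C)$ of a directed tour $C$ records its arcs $ij$ and its *2-arcs* $ijk$, that is, its triples of consecutive nodes. The convex hull of these vectors is $P_{\mathbf{AQTSP}_n}$. For $\emptyset\ne S\subset V$ we always write $T=V\setminus S$, and we put
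$$\beta_S(y)=\sum_{ijk:\ i\in S,\ j,k\in T}y_{ijk}.$$
The extended subtour elimination constraints, numbered (17) in [9], are
$$\beta_S(y)\ge1,\qquad 2\le|S|<\tfrac n2. \tag{1}$$
A *long block* of a tour is a maximal subpath inside $T$ with at least two nodes. Thus $\beta_S(y^C)$ is the number of long blocks of $C$.

Let $\mathbb S^r_+$ be the cone of real positive semidefinite $r\times r$ matrices.

**Definition 2.1** *A semidefinite relaxation of size $r$ is a set $K\supseteq P_{\mathbf{AQTSP}_n}$ of the form*
$$K=\{(x,y):\ \mathcal L(x,y,Y)=0\text{ for some }Y\in\mathbb S^r_+\},$$
*where $\mathcal L$ is an affine map. For $\frac1{2n}\le\varepsilon\le\frac14$ and $0<\delta\le1$, let $s_n(\varepsilon,\delta)$ be the least size of such a relaxation on which $\beta_S(y)\ge\delta$ holds for all $S$ with $2\le|S|\le(\frac12-\varepsilon)n$.*

This includes linear programs with $r$ inequalities and arbitrary additional variables. The choice $\varepsilon=\frac1{2n}$, $\delta=1$ corresponds to the whole class (1).

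**Theorem 2.2** *Let $\rho=\min\{\varepsilon^{-1/2},n^{1/3}\}$.*

1. *For every $\delta\in(0,1]$ there are $c_\delta,\rho_\delta>0$ such that $s_n(\varepsilon,\delta)\ge\exp(c_\delta\,\rho/\log^2\rho)$ whenever $\rho\ge\rho_\delta$.*
2. *$s_n(\varepsilon,1)\le\exp(O(\rho\log^2n))$, with an absolute implied constant.*

*In particular, $s_n(\frac1{2n},\delta)=2^{n^{1/3+o(1)}}$ for every fixed $\delta\in(0,1]$.*

A *factorization of size $r$* of a matrix expresses its entries as $\langle A_i,B_j\rangle$ with $A_i,B_j\in\mathbb S^r_+$. The next two observations are standard; see [8, 11] for the first and [3] for rescalings like the second.

**Observation 2.3** *Consider the matrix $(\beta_S(y^C)-\delta)_{S,C}$, where $2\le|S|\le(\frac12-\varepsilon)n$. The least size $r$ of a factorization satisfies $s_n(\varepsilon,\delta)\le r\le s_n(\varepsilon,\delta)+1$.*

**Proof.** Given a factorization, the equations $\beta_S(y)-\delta=\langle A_S,Y\rangle$ define a suitable relaxation.

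Conversely, given a relaxation, restrict $Y$ to the range of a feasible matrix of maximum rank. Then Slater's condition holds. By duality, $\beta_S(y)-\delta=\langle A_S,Y\rangle+\mu_S$ for all feasible $(x,y,Y)$, with $A_S\succeq0$ and $\mu_S\ge0$. Choose a feasible $Y$ for each tour, and use one additional diagonal entry for $\mu_S$. □

**Observation 2.4** *If a nonzero matrix with entries in $[0,m]$ has a factorization of size $r$, then it has one of size at most $r$ with $\operatorname{tr}A_i\le m$ and $\operatorname{tr}B_j\le r$ for all $i,j$.*

**Proof.** Restrict all factors to the span of the ranges of the $B_j$. Choose $\bar B\in\operatorname{conv}\{B_j\}$ of maximum determinant, and change bases so that $\bar B=I$. The derivative of $\log\det$ at $I$ in direction $B_j-I$ is nonpositive, so $\operatorname{tr}B_j\le r$. Moreover $\operatorname{tr}A_i=\langle A_i,\bar B\rangle\le m$. □

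## 3 A lower bound for the extended subtour elimination constraints

The proof has three steps. We first show that a positive semidefinite function becomes almost a square of low degree when it is averaged over a few random involutions. We then exhibit a function that is far from all sums of squares of low degree. Finally we construct tours whose slack is this function and is unchanged by the involutions.

### 3.1 Averaging over random involutions

Fix an integer $J\ge2$ and put
$$b=3200J^2,\qquad k=2(2^J-1)b,\qquad D=8k. \tag{2}$$
Let $m$ be a multiple of $4k$, and let $Z=\{z\in\{0,1\}^m:|z|=m/2+1\}$, where $|z|$ is the number of ones.

Let $\pi=(\pi_1,\dots,\pi_k)$ be a uniformly random sequence of involutions of $\{1,\dots,m\}$ with pairwise disjoint supports, each consisting of $\ell=m/(4k)$ transpositions. They commute and act on $Z$. We write $\pi_I=\prod_{i\in I}\pi_i$, and $R=R(\pi)$ for the set of the $m/2$ coordinates that no $\pi_i$ moves.

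For a matrix-valued function $F$ of $(\pi,z)$ put $\|F\|=(\mathbb E\|F\|_{\mathrm F}^2)^{1/2}$, where $z\in Z$ is uniform and independent of $\pi$. Here $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. The trace norm is denoted by $\|\cdot\|_1$.

We use the following facts [4, 7]. The functions on the binary strings of length $m'$ and of a given weight form an orthogonal sum of irreducible representations of the symmetric group, called *levels* and indexed by integers $j\le m'/2$. The levels $j\le D$ span the restrictions of the polynomials of degree at most $D$. The character of level $j$ at a permutation is the number of its fixed $j$-subsets minus the number of its fixed $(j-1)$-subsets.

**Lemma 3.1** *Let $A:Z\to\mathbb S^r_+$ and $\tilde A(\pi,z)=2^{-k}\sum_{I\subseteq\{1,\dots,k\}}A(\pi_Iz)$. There is a function $Q(\pi,z)$, whose values are matrices with $r$ columns, such that:*

1. *If $\pi$ and the coordinates of $z$ outside $R$ are fixed, the entries of $Q$ are polynomials of degree at most $D$ in the remaining coordinates.*
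2. $\mathbb E\|\tilde A-Q^{\top}Q\|_1\le5(2m+3)\sqrt r\,e^{-2^J/10}\,\|A\|$.

**Proof.** A *piece of time $t$* is a function of $(\pi_1,\dots,\pi_t,z)$ with values in $\mathbb S^r_+$. Its *completion* is its average over the substitutions $z\mapsto\pi_Iz$, $I\subseteq\{t+1,\dots,k\}$. Thus $A$ is a piece of time 0 with completion $\tilde A$. We split each piece into one part that is almost a square of low degree and several smaller pieces of later times.

Let $H$ be a piece of time $t\le k/2$ and put $F=H^{1/2}$. For $\sigma\in\{0,1\}^j$, $j\le k/2$, define
$$F_\sigma(z)=2^{-j}\sum_{I\subseteq\{t+1,\dots,t+j\}}(-1)^{\sum_{i\in I}\sigma_{i-t}}F(\pi_Iz).$$
For fixed $\pi$ and $j$, the maps $F\mapsto F_\sigma$ are the orthogonal projections onto the joint eigenspaces of $\pi_{t+1},\dots,\pi_{t+j}$. The parallelogram identity gives
$$F_{\sigma0}^{\top}F_{\sigma0}+F_{\sigma1}^{\top}F_{\sigma1}=\tfrac12\left(F_\sigma^{\top}F_\sigma+(F_\sigma^{\top}F_\sigma)\circ\pi_{t+j+1}\right). \tag{3}$$

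Divide the positions $1,\dots,k/2$ into consecutive batches of lengths $b_i=2^{i-1}b$, $i=1,\dots,J$. Batch $i$ ends at position $j_i=(2^i-1)b$. A string *passes test $i$* if its fraction of ones in batch $i$ is at most $(i-1)/(10J)$.

Let $\Sigma_i\subseteq\{0,1\}^{j_i}$ consist of the strings whose first failed test is test $i$. Let $\Sigma_*\subseteq\{0,1\}^{k/2}$ consist of those that pass all tests. Define the *children* of $H$ by
$$H_i=\sum_{\sigma\in\Sigma_i}F_\sigma^{\top}F_\sigma,\qquad i=1,\dots,J,$$
and let $F_*$ be the matrix obtained by stacking the $F_\sigma$, $\sigma\in\Sigma_*$. Then $H_i$ is a piece of time $t+j_i$, and $F_*^{\top}F_*$ is a piece of time $t+k/2$. By (3), the completions of these $J+1$ pieces sum to the completion of $H$.

*Claim 1:* $\|H_1\|\le\|H\|/\sqrt2$.

*Proof of Claim 1.* For $X,Y\succeq0$ we have the known inequality
$$\|(X-Y)^2\|_{\mathrm F}\le\|X^2-Y^2\|_{\mathrm F}.$$
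Indeed, if $v$ is a unit eigenvector of $X-Y$ with eigenvalue $\lambda$, then
$$|v^{\top}(X^2-Y^2)v|=|\lambda|\,v^{\top}(X+Y)v\ge\lambda^2,$$
and we sum the squares over an orthonormal eigenbasis.

The set $\Sigma_1$ consists of all nonzero strings of length $b$. Hence
$$H_1=\tfrac12\,\mathbb E_{I,I'}(F\circ\pi_I-F\circ\pi_{I'})^2,$$
where $I,I'$ are independent uniform subsets of $\{t+1,\dots,t+b\}$. It follows that
$$\|H_1\|\le\tfrac12\max_{I,I'}\|H\circ\pi_I-H\circ\pi_{I'}\|.$$
The two functions in this difference have norm $\|H\|$ and a nonnegative inner product. This proves Claim 1.

*Claim 2:* $\|H_i\|\le\exp(-2^{i+1})\|H\|$ for $i\ge2$.

*Proof of Claim 2.* Let $\bar H=\sum_{\sigma\in\{0,1\}^{j_i}}F_\sigma^{\top}F_\sigma$. By (3) this is an average of translates of $H$, so $\|\bar H\|\le\|H\|$. Since $0\preceq H_i\preceq\bar H$,
$$\|H_i\|^2\le\sum_{\sigma\in\Sigma_i}\mathbb E\langle F_\sigma^{\top}F_\sigma,\bar H\rangle.$$
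The summands are nonnegative, and their sum over all $\sigma$ is $\|\bar H\|^2$. Each depends only on $|\sigma|$, because $\pi_{t+1},\dots,\pi_{t+j_i}$ are exchangeable given the earlier involutions and $\bar H$ is symmetric in them.

It therefore suffices to bound the probability that a uniform string of a given weight lies in $\Sigma_i$. A string in $\Sigma_i$ passes test $i-1$ and fails test $i$. Depending only on the weight, one of these two events requires the fraction of ones in its batch to deviate from the overall fraction by at least $1/(20J)$ in a prescribed direction. Hoeffding's inequality for sampling without replacement [12] bounds this probability by
$$\exp\left(-2b_{i-1}/(20J)^2\right)=\exp(-2^{i+2}).$$
This proves Claim 2.

Now fix $\pi_1,\dots,\pi_t$ and the coordinates of $z$ that they move. Regard $F$ as a function of the other $m'$ coordinates. Write $F=F'+F''$, where $F'$ contains the levels at most $D$ and $F''$ the higher levels. Form $F'_*$ and $F''_*$ in the same way as $F_*$.

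*Claim 3:* $\|F''_*\|\le(m+1)e^{-2^J/10}\|F\|$.

*Proof of Claim 3.* Consider a level $j>D$ and an involution with $i\ell$ transpositions. Put $p=j/m'$, so that $p\le\frac12$ and $p\ell\ge2$.

A random set containing each coordinate independently with probability $p$ is fixed by the involution with probability $(1-2p(1-p))^{i\ell}\le e^{-2i}$. It has size $j$ with probability at least $1/(m+1)$. Hence at most $(m+1)e^{-2i}\binom{m'}j$ of the $j$-subsets are fixed. The dimension of the level is
$$\binom{m'}j-\binom{m'}{j-1}\ge\frac1{m+1}\binom{m'}j.$$
By Schur's lemma, the average of all such involutions acts on the level as a scalar that is at most $(m+1)^2e^{-2i}$.

Let $w(\sigma)$ be the number of ones in the last batch. Then $w(\sigma)\le b_J/10$ on $\Sigma_*$, and so
$$\|F''_*\|^2\le3^{b_J/10}\sum_{\sigma\in\{0,1\}^{k/2}}3^{-w(\sigma)}\|F''_\sigma\|^2=3^{b_J/10}\,\mathbb E\langle F'',F''\circ\pi_I\rangle.$$
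Here $I$ selects each involution of the last batch independently with probability $\frac13$. Given $I$ and $\pi_1,\dots,\pi_t$, the permutation $\pi_I$ is a uniform involution of the $m'$ coordinates with $|I|\ell$ transpositions. Therefore
$$\|F''_*\|^2\le(m+1)^2\left(3^{1/10}\cdot\frac{2+e^{-2}}3\right)^{b_J}\|F\|^2\le(m+1)^2\,0.8^{\,b_J}\|F\|^2.$$
This proves Claim 3.

We have $\|F_*\|,\|F'_*\|\le\|F\|$ and $\|F\|^2=\mathbb E\operatorname{tr}H\le\sqrt r\|H\|$. Claim 3 and the Cauchy–Schwarz inequality give
$$\mathbb E\|F_*^{\top}F_*-(F'_*)^{\top}F'_*\|_1\le2(m+1)\sqrt r\,e^{-2^J/10}\|H\|. \tag{4}$$

Starting from $A$, split recursively every child of time at most $k/2$. This produces a finite tree of pieces, whose times $t(H)$ are multiples of $b$ and at most $k$. By Claims 1 and 2,
$$\sum_{i=1}^Je^{j_i/(10b)}\|H_i\|\le\Big(\frac{e^{1/10}}{\sqrt2}+\sum_{i\ge2}e^{-1.9\cdot2^i}\Big)\|H\|\le0.8\,\|H\|.$$
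Summing over the generations of the tree, we obtain
$$\sum_He^{t(H)/(10b)}\|H\|\le5\|A\|. \tag{5}$$

For every piece that was split, take the completion of $(F'_*)^{\top}F'_*$. The sum of these completions is $Q^{\top}Q$, where $Q$ stacks scaled translates of the matrices $F'_*$. No involution moves a coordinate of $R$, so property 1 holds.

Completion does not increase the expected trace norm. By (4) and (5), the split pieces contribute at most $10(m+1)\sqrt r\,e^{-2^J/10}\|A\|$ to the error. An unsplit piece $H$ has time at least $2^Jb$ and contributes at most $\sqrt r\|H\|$. By (5), these contributions sum to at most $5\sqrt r\,e^{-2^J/10}\|A\|$. This gives property 2. □

### 3.2 Sums of squares of low degree

We need Blekherman's decomposition in the following form; see [17, Appendix B] and [7]. Write $(t)_c=t(t-1)\cdots(t-c+1)$. For $c\le M/2$, let $\mathcal H_c$ be the span of the products
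$$(v_{i_1}-v_{i_2})\cdots(v_{i_{2c-1}}-v_{i_{2c}})$$
with distinct indices in $\{1,\dots,M\}$.

- On $\{0,1\}^M$, every polynomial of degree $d\le M/2$ is a sum of terms $|v|^jf(v)$ with $f\in\mathcal H_c$ and $j+c\le d$.
- Under the uniform distribution on $\{v:|v|=t\}$, different spaces $\mathcal H_c$ are orthogonal. For $f\in\mathcal H_c$, the mean of $f^2$ is $w_c(t)\|f\|_c^2$, where $\|\cdot\|_c$ is a Euclidean norm independent of $t$ and
$$w_c(t)=\binom tc\frac{(M-t)_c}{(M+1)_c}.$$

The norms are scaled here so that $w_c(-1)=(-1)^c$.

**Lemma 3.2** *Let $0<\delta\le1$, let $L\ge1+16/\delta$ and $D\ge1$ be integers, and put $M=128LD^2$. There is no sum of squares $G$ of polynomials of degree at most $D$ in $u\in\{0,1\}^{M/L}$ and $v\in\{0,1\}^M$ such that*
$$\big|G(u,v)-(|u|-\delta)\big|\le\delta/10\qquad\text{whenever }|v|=L|u|-1. \tag{6}$$

**Proof.** Put $N=32D^2=M/(4L)$.

*Claim:* If $f$ is a univariate polynomial of degree at most $2D$ and $1\le c\le D$, then
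$$|f(0)|\le2^c\max_{h\in\{c,\dots,N\}}|f(h)|.$$

*Proof of the Claim.* For an integer $0\le a<c$ let $\mu_a=\max_{[a,N]}|f|$. Markov's inequality for polynomials gives $|f'|\le8D^2\mu_a/(N-a)\le\mu_a/2$ on $[a,N]$. Every point of this interval is within distance 1 of $\{a+1,\dots,N\}$. Hence $\mu_a\le2\max_{h\in\{a+1,\dots,N\}}|f(h)|$. Applying this for $a=0,\dots,c-1$ proves the Claim.

Suppose that $G=\sum_ip_i^2$ satisfies (6). Decomposing each monomial in $v$, we obtain
$$p_i(u,\cdot)=\sum_{c=0}^Df_{i,c}(u,|v|),$$
where $f_{i,c}(u,t)$ is a polynomial of degree at most $D-c$ with values in $\mathcal H_c$. For integers $0\le h\le M/L$ define
$$a_c(h)=\mathbb E_{|u|=h}\sum_i\|f_{i,c}(u,Lh-1)\|_c^2\ \ge0.$$
This includes $h=0$, where the value $t=-1$ is substituted.

The mean of a multilinear monomial of degree $j$ over $|u|=h$ is $(h)_j/(M/L)_j$. So $a_c$ is a polynomial in $h$ of degree at most $2(D-c)$, and
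$$g(h)=\sum_{c=0}^Dw_c(Lh-1)\,a_c(h)$$
has degree at most $2D$. For $h=1,\dots,N$, the value $g(h)$ is the mean of $G$ over $|u|=h$, $|v|=Lh-1$. Applying the Claim with $c=1$ to $g(h)-h+\delta$ gives
$$g(0)\le-4\delta/5. \tag{7}$$

Now let $1\le c\le D$ and $c\le h\le N$. Both $Lh-1$ and $c$ are at most $M/4$, so
$$w_c(Lh-1)\ge2^{-c}\Big(\frac{(L-1)h}c\Big)^c\ge\Big(\frac{L-1}2\Big)^c\,\frac hc.$$
All summands of $g(h)$ are nonnegative, and $g(h)\le h$. Hence $a_c(h)\le c\,(2/(L-1))^c$. The Claim yields $a_c(0)\le c\,(4/(L-1))^c$. Since $a_0(0)\ge0$ and $L\ge17$,
$$g(0)=\sum_c(-1)^ca_c(0)\ge-\sum_{c\ge1}c\Big(\frac4{L-1}\Big)^c\ge-\frac8{L-1}\ge-\frac\delta2.$$
This contradicts (7). □

### 3.3 Construction of the tours

**Proof of Theorem 2.2, part 1.** Put $L=1+\lceil16/\delta\rceil$. For given $J$, define $b,k,D$ by (2), and set $M=128LD^2$ and $m=8M$. Then $4k$ divides $m$. Choose $J$ as large as possible subject to
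$$8m\le1/\varepsilon,\qquad 2m(k+4)\le n.$$
For large $\rho$ this is possible. Since $m=\Theta(Lk^2)$, we get $k=\Theta_\delta(\rho)$ and $2^J=\Omega_\delta(\rho/\log^2\rho)$.

*The sets.* Choose disjoint groups $V_1,\dots,V_m$ of $W=\lfloor n/(2m)\rfloor\ge k+4$ nodes each. Choose $k+3$ or $k+4$ further nodes as *separators*, so that an even number of nodes is left. Arrange the leftover nodes in a path $O$.

For $z\in Z$, let $T(z)$ consist of the groups $V_i$ with $z_i=1$ and of every second node of $O$. Let $S(z)$ be its complement, which contains all separators. Then
$$|T(z)|-|S(z)|\ge2W-(k+4)\ge W\ge n/(4m).$$
Hence $2\le|S(z)|\le(\frac12-\varepsilon)n$.

*The tours.* Choose the following data $\omega$ uniformly at random:

- the involutions $\pi$, which determine the set $R$ of size $4M$;
- a binary string $z^0$ of weight $2M$ on the $4M$ coordinates outside $R$;
- a labelling of $R$ by the symbols $p_i,q_i,p'_i,q'_i$, $i=1,\dots,M$.

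Let $[p,q]$ denote a fixed path through $V_p\cup V_q$ that starts in $V_p$ and alternates between the two groups. We form the following paths, some of which may be empty.

**(P1)** For each $j=1,\dots,k$, take the transpositions $(p\ q)$ of $\pi_j$ on which $z^0$ is not constant, written so that $z^0_p=1$ and $z^0_q=0$. Concatenate their paths $[p,q]$ into one path.

**(P2)** On the remaining coordinates outside $R$, the string $z^0$ has equally many ones and zeros. Pair each one $p$ with a zero $q$, and concatenate the paths $[p,q]$.

**(P3)** Concatenate the first $L$ paths $[p_i,q_i]$, then the first $L$ paths $[p'_i,q'_i]$, then the next $L$ paths $[p_i,q_i]$, and so on.

Together with $O$ these are $k+3$ paths. Join them into a tour $C_\omega$ with at least one separator after each path.

*The slack.* Let $(u,v)$ be as in Lemma 3.2, with $|v|=L|u|-1$. Extend $z^0$ to a string $z=z(\omega,u,v)$ by
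$$z_{p_i}=1,\qquad z_{q_i}=u_{\lceil i/L\rceil},\qquad z_{p'_i}=1-v_i,\qquad z_{q'_i}=0.$$
Its weight on $R$ is $2M+L|u|-|v|=2M+1$, so $z\in Z$.

*Claim:* For every $I\subseteq\{1,\dots,k\}$, the tour $C_\omega$ has exactly $|u|$ long blocks with respect to $S(\pi_Iz)$.

*Proof of the Claim.* Applying $\pi_j$ exchanges $S$ and $T$ on the $j$th path of (P1) and changes nothing else. Hence $O$ and the paths of (P1) and (P2) always alternate between $S$ and $T$.

In (P3), each $j$ with $u_j=1$ gives a stretch of $L$ consecutive paths $[p_i,q_i]$ inside $T$. Different stretches are separated by nodes of the groups $V_{q'_i}\subseteq S$. Every arc of (P3) meets a group $V_{q_i}$ or $V_{q'_i}$, so every arc inside $T$ meets one of these stretches. This proves the Claim.

*The contradiction.* Let $r=s_n(\varepsilon,\delta)+1$, and suppose that $r\le e^{2^J/20}$. For arbitrary $z\in Z$, a long block of $C_\omega$ starts at the first or last node of one of its $m/2$ paths $[p,q]$. So there are at most $m$ long blocks. Observations 2.3 and 2.4 give positive semidefinite matrices of order at most $r$ with
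$$\beta_{S(z)}(y^{C_\omega})-\delta=\langle A(z),B_\omega\rangle,\qquad\operatorname{tr}A(z)\le m,\qquad\operatorname{tr}B_\omega\le r.$$
Apply Lemma 3.1 to $A$ and define
$$G(u,v)=\mathbb E_\omega\big\|Q(\pi,z(\omega,u,v))\,B_\omega^{1/2}\big\|_{\mathrm F}^2.$$
For fixed $\omega$, the string $z(\omega,u,v)$ is constant outside $R$ and affine in $(u,v)$ on $R$. Thus $G$ is given by a sum of squares of polynomials of degree at most $D$. By the Claim,
$$|u|-\delta=\mathbb E_\omega\big\langle\tilde A(\pi,z(\omega,u,v)),B_\omega\big\rangle.$$

For fixed $(u,v)$, the pair $(\pi,z(\omega,u,v))$ is distributed as $(\pi,z)$ in Lemma 3.1, conditioned on $z$ having weight $2M+1$ on $R$. This weight is a mode of its hypergeometric distribution, so it has probability at least $1/(m+1)$. Using $\|A\|\le m$, we conclude that
$$\big|G(u,v)-(|u|-\delta)\big|\le(m+1)\,r\cdot5(2m+3)\sqrt r\,e^{-2^J/10}\,m=O(m^3)\,e^{-2^J/40}.$$
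Since $m=O(LJ^44^J)$, this is at most $\delta/10$ for large $\rho$, which contradicts Lemma 3.2. Hence $r>e^{2^J/20}$, and part 1 follows. □

## 4 An upper bound for the extended subtour elimination constraints

In this section all matrices have rows $S$ and columns $C$, and products are taken entrywise. Let $\beta=\beta_S(y^C)$, let $\alpha$ be the number of arcs of $C$ inside $T$, and let $\Delta=|T|-|S|\ge2\varepsilon n$. A tour enters $S$ as often as it leaves $S$. Therefore
$$\alpha-\Delta=\text{number of arcs of }C\text{ inside }S. \tag{8}$$

We call a matrix *simple* if it is a sum of $n^{O(1)}$ nonnegative matrices of rank one. A product of a bounded number of simple matrices is simple. If $X$ has rank $d$, then $X^2$ has a factorization of size $d$. So the product of $X^2$ with a simple matrix has a factorization of size $n^{O(1)}d$.

A *rectangle* is a product of a set of rows and a set of columns.

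**Observation 4.1** *Fix a node $s$ and consider only rows with $s\in S$. For each arc $ij$, the matrix that equals $\beta-1$ if $ij$ is an arc of $C$ inside $T$, and 0 otherwise, is simple. Consequently $\alpha(\beta-1)$ is simple.*

**Proof.** List the nodes of $C$ starting at $s$. We count the long blocks other than the one containing $ij$. Those before it correspond to the 2-arcs with pattern $(T,T,S)$ that lie entirely before $i$. Those after it correspond to the 2-arcs with pattern $(S,T,T)$ that lie entirely after $j$.

The position of a given 2-arc depends only on $C$, and its pattern only on $S$. This gives at most $2n^3$ nonnegative terms of rank one. Summing over $ij$ proves the last statement. □

The next lemma allows us to increase the constant $\Delta$ in (8).

**Lemma 4.2** *For each integer $\kappa\ge0$, the pairs $(S,C)$ can be partitioned into $\exp(O((\kappa+1)\log^2n))$ rectangles. On each of them $\Delta$ is constant, all sets $S$ share a node $s$, and one of the following holds:*

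1. *A fixed arc lies in every tour $C$ and inside every set $T$.*
2. *There are $\kappa$ fixed arcs that lie in every tour $C$ and inside every set $S$.*

**Proof.** We describe a deterministic protocol between a player who knows $S$ and a player who knows $C$. Its transcripts define the rectangles. The first player announces $\Delta$ and a node $s\in S$. The players then collect arcs of $C$ inside $S$, one in each round.

In a round, the second player deletes from $C$ the collected arcs and the arc entering $s$. Every remaining path starts in $S$. Let $\hat T$ be the set of nodes at even positions of these paths, so that $|\hat T|\le n/2<|T|$.

The players repeatedly halve $V$, exchange counts, and keep a half that contains more nodes of $T$ than of $\hat T$. With $O(\log^2n)$ bits they find a node $w\in T\setminus\hat T$.

The sets $T$ and $\hat T$ agree at the first node of the path containing $w$, and they disagree at $w$. The players now bisect this part of the path: the second player names a node, and the first says whether it lies in $T$. With $O(\log^2n)$ further bits they find and announce an arc at whose tail $T$ and $\hat T$ agree and at whose head they disagree.

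Exactly one end of this arc lies in $\hat T$, so the arc lies inside $T$ or inside $S$. In the first case the players stop. In the second case they have collected a new arc. They also stop once they have $\kappa$ arcs. □

**Proof of Theorem 2.2, part 2.** Take $\kappa=0$ if $\varepsilon^{-1/2}\le n^{1/3}$, and $\kappa=\lceil n^{1/3}\rceil$ otherwise. Sizes of factorizations add over a partition into rectangles. By Observation 2.3, it suffices to find a factorization of $\beta-1$ of size $\exp(O(\rho\log^2n))$ on each rectangle of Lemma 4.2. For rectangles of the first type this follows from Observation 4.1.

Consider a nonempty rectangle of the second type and put $g=\Delta+\kappa$. Then $1\le g\le\alpha<n$ and $\sqrt{n/g}\le\rho$. The following matrices are simple on the rectangle:

- $\alpha-g$, which by (8) counts the arcs inside $S$ other than the $\kappa$ fixed ones;
- $n-\alpha$, which counts the arcs not inside $T$;
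- $\alpha-\beta$, which counts the 2-arcs inside $T$;
- $\beta(\beta-1)$, which counts the ordered pairs of distinct 2-arcs with pattern $(S,T,T)$;
- $\alpha(\beta-1)$, by Observation 4.1.

Let $d=\lceil\sqrt{n/g}\,\ln(2n)\rceil$. Transfer the Chebyshev polynomial of degree $d$ to the interval $[g,n]$, and scale it to a polynomial $q$ with $q(0)=1$. On $[g,n]$ we have
$$|q|\le2e^{-2d\sqrt{g/n}}\le\frac1{2n}.$$
Consequently
$$f(t)=\frac{1-q(t)^2}t-\frac{t\,q(t)^2}g$$
is a polynomial of degree $2d+1$ that is nonnegative on $[g,n]$. By the Markov–Lukács theorem [20, Theorem 1.21.1], there are polynomials $f_1,f_2$ of degree at most $d$ with
$$f(t)=(t-g)f_1(t)^2+(n-t)f_2(t)^2.$$

Evaluate $q,f_1,f_2$ at $\alpha$. Then
$$\begin{aligned}\beta-1={}&\frac{\alpha-g}g\,\big(q\,(\beta-1)\big)^2+\beta(\beta-1)\,q^2\\&+\alpha(\beta-1)\Big[(\alpha-g)f_1^2+(n-\alpha)f_2^2+\frac{\alpha-\beta+1}g\,q^2\Big].\end{aligned} \tag{9}$$
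Indeed, by the definition of $f$ the second line equals
$$(\beta-1)(1-q^2)-\frac\alpha g\,q^2(\beta-1)^2,$$
while the two terms in the first line sum to $\frac\alpha gq^2(\beta-1)^2+(\beta-1)q^2$.

The matrix $\alpha$ has rank at most $n^2$, and $\beta$ has rank at most $n^3$. So each of the five terms in (9) is a simple matrix times the square of a matrix of rank $n^{O(d)}$. Hence $\beta-1$ has a factorization of size $n^{O(d)}=\exp(O(\rho\log^2n))$ on the rectangle. □

**Remark 4.3** For the symmetric quadratic TSP, the left-hand side of the corresponding inequality of [10] is twice the number of long blocks, and its right-hand side is 2. Up to this factor and repeated columns the slack matrix is the same. So Theorem 2.2 holds there as well.

**Remark 4.4** Part 2 of Theorem 2.2 concerns the size of a relaxation, and we make no claim about the time needed to construct or solve it. The polylogarithmic gap between the two exponents remains open. In particular, we do not know whether polynomial size suffices for fixed $\varepsilon$ and $\delta=1$.
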